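# Large deviations of conductance in orthogonal-unitary and symplectic-unitary crossovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large deviations of the conductance of a chaotic cavity in the Brownian motion ensembles for the orthogonal-unitary and symplectic-unitary crossovers. The channel numbers $N_1,N_2$ tend to infinity with $N_1-N_2$ fixed, and the crossover parameter is scaled as $(N_1+N_2)\tau\to t$, $0<t<\infty$. We obtain the exact rate function, common to the two crossovers, over the whole range of the conductance. The Gaussian window of the invariant ensembles is absent for every such $t$, and the central region is described by the Lambert function instead. For $t>3/2$ a further phase, governed by elliptic integrals, appears. The rate function has two singular points for $t\le 3/2$, four for $3/2<t<\pi^2/4$, and two for $t\ge\pi^2/4$. The transitions are of third order, except at $t=3/2$, where the order is $5/2$.

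## 1. Introduction

The conductance $g$ of a chaotic cavity is the sum of its $N=\min(N_1,N_2)$ transmission eigenvalues, where $N_1,N_2$ are the channel numbers of the leads. Random matrix theory describes these eigenvalues by the orthogonal, unitary or symplectic ensemble (OE, UE, SE), with Dyson index $\beta=1,2,4$ [1]. For these invariant ensembles the distribution $F(g)$ is known exactly in terms of determinants and Pfaffians [2, 3].

For $N_1=N_2\to\infty$, Vivo, Majumdar and Bohigas [4] found $F(Nx)\approx\exp[-\frac\beta2N^2\Psi_G(x)]$ with

$$\Psi_G(x)=\begin{cases}8(x-\frac12)^2,& \frac14\le x\le\frac34,\\ \frac12-\log[4\min(x,1-x)],&\text{otherwise.}\end{cases}\tag{1}$$

There is thus a Gaussian window, bounded by two third-order transitions whose positions do not depend on $\beta$. Prefactors were obtained in [5], and a recent review is [6].

A weak magnetic field takes the cavity from OE or SE towards UE. In the Brownian motion model [7, 8] the symmetry breaking is measured by a parameter $\tau$. Kumar and Pandey [3] expressed the Laplace transform of the crossover distribution $F(g;\tau)$ as a Pfaffian. For large $N$ they proposed a Gaussian form, whose variance for equal leads is $(1+e^{-2N_S\tau})/16$, $N_S=N_1+N_2$. They also observed the window of (1) in their exact invariant results.

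This suggests a question which, to our knowledge, has not been considered: what becomes of the window and its two transitions during the crossover? Since both ends have the same $\Psi_G$, one might expect (1) to persist with an effective $\beta$. We show that it does not. For fixed $N_1-N_2$ we find the complete rate function, and it has a phase diagram with two critical values, $N_S\tau=3/2$ and $N_S\tau=\pi^2/4$.

Several ingredients are known from other problems. The transition in (1) is of Gross–Witten–Wadia type [9]. The value $\pi^2/4$ corresponds to the Douglas–Kazakov transition of non-intersecting paths [10]. The series for our central phase is the generating function of genus-zero Hurwitz numbers, familiar from chiral Yang–Mills theory [11]. We found the curve (8) by Matytsin's hydrodynamic heuristics [12], though the proofs do not use them. Constrained two-component equilibrium problems, and their compactification, were developed in [13, 14].

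In section 2 we relate the Laplace transform to a two-component Coulomb gas. Section 3 gives the rate function and its transitions, and section 4 concludes. The proofs are in the appendices.

## 2. Laplace Transform for a Large Number of Channels

Let $\delta=|N_1-N_2|$. Write the transmission eigenvalues as $T_j=\cos^2(\theta_j/2)$ with $0\le\theta_1\le\dots\le\theta_N\le\pi$, and put $X=\sum_j\cos\theta_j=2g-N$. The crossover ensemble of [3, 7, 8] is the law at time $\tau$ of the diffusion

$$d\theta=\sqrt2\,d\mathcal B+\nabla\log W\,d\tau,\qquad W=\Delta_N(\cos\theta)^2\prod_j\sin\frac{\theta_j}2\,\cos^{2\delta+1}\frac{\theta_j}2 .\tag{2}$$

Here $\mathcal B$ is a standard Brownian motion and $\Delta_N$ is the Vandermonde determinant. For OE-UE the initial density is proportional to $|\Delta_N(T)|\prod T_j^{(\delta-1)/2}$. For SE-UE, $N_1$ and $N_2$ are even, and one starts from $N/2$ doubled levels with density proportional to $\Delta_{N/2}(T)^4\prod T_j^{\delta+1}$. Throughout we take

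$$N\to\infty,\qquad \delta\ \text{fixed},\qquad N_S\tau\to t\in(0,\infty),\tag{3}$$

and study

$$\Lambda(\sigma)=\lim N^{-2}\log\langle e^{sX}\rangle,\qquad s=\sigma N .\tag{4}$$

We compare (2) with a second diffusion, in which $W$ is replaced by the probability density $W_0\propto\Delta_N(\cos\theta)^2\prod\sin^2\theta_j$. It describes free fermions in the box $[0,\pi]$. Let $\mathbb E^0_\theta$ denote its expectation when started at $\theta$. Expansion in Slater determinants gives

$$Z_N:=\int W_0\,\big(\mathbb E^0_\theta e^{sX(\tau)}\big)^2d\theta=\sum_{1\le l_1<\dots<l_N}A_l^2\,e^{-2\tau\sum_i(l_i^2-i^2)},\tag{5}$$

where $A_l=\det[\frac2\pi\int_0^\pi e^{s\cos\theta}\sin l_i\theta\,\sin j\theta\,d\theta]_{i,j=1}^N$. For both crossovers we find

$$\Lambda(\sigma)=\lim\frac1{2N^2}\log Z_N ,\tag{6}$$

provided the right side exists, which is proved below. Since $W_0$ is symmetric under $\theta\to\pi-\theta$, $\Lambda$ is even, and we take $\sigma>0$.

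The coefficients $A_l$ have an exact representation by $n=\lfloor N/2\rfloor$ auxiliary charges:

$$|A_l|=\Big(\frac2s\Big)^{N(N+1)/2}\prod_i l_iI_{l_i}(s)\,\frac{|\Delta_N(l^2)|}{n!}\int_{\mathbb R_+^n}\frac{\Delta_n(\kappa^2)^2}{\prod_{i,j}(l_i^2+\kappa_j^2)}\prod_j\rho(\kappa_j)\,d\kappa_j .\tag{7}$$

Here $I_l$ is the modified Bessel function and $\rho(\kappa)=2\kappa\sinh(\pi\kappa)/(\pi^2|I_{i\kappa}(s)|^2)$. Equations (6) and (7) are proved in appendix A.

## 3. Exact Results for the Rate Function

The answer is expressed through three numbers $0\le c\le a<b$. Put $\gamma=(a+b)/2$, $r=(b-a)/2$ and

$$\begin{gathered}Q(z)=(z+1)(z-\gamma)+t-\tfrac12r^2,\qquad \Pi(z)=(z^2-c^2)(z-a)(z-b),\\ \Omega(z)=\int_b^z\frac{Q(y)\,dy}{\sqrt{\Pi(y)}},\end{gathered}\tag{8}$$

with $\sqrt\Pi\sim z^2$ and $z\notin(-\infty,b]$. Define $u>0$ by

$$\Omega(z)=z+\log(2z/u)+o(1),\qquad z\to\infty .\tag{9}$$

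We call the triple $(c,a,b)$ admissible if it is of one of the following types.

*Type I.* With $\gamma=r\cosh\varphi$, $\varphi\ge0$, and reading $\varphi/\sinh\varphi$ as 1 at $\varphi=0$,

$$c=0,\qquad t=\gamma+\tfrac12r^2,\qquad r\le\varphi/\sinh\varphi .\tag{10}$$

*Type II.*

$$0<c<a,\qquad \int_{-c}^c\frac{Q\,dy}{\sqrt{|\Pi|}}=\int_c^a\frac{Q\,dy}{\sqrt{|\Pi|}}=0 .\tag{11}$$

*Type III.* With $r=\gamma\cos^2\alpha$, $0<\alpha<\pi/2$,

$$c=a>0,\qquad t=r+\gamma r-\tfrac12r^2,\qquad r\le\alpha\cot\alpha .\tag{12}$$

**Main result.** *For all $t,\sigma>0$ there is exactly one admissible triple with $u=t\sigma$. Under (3) the limit (4) exists and is the same for both crossovers. It is an even $C^2$ function with $\Lambda(0)=0$ and $\Lambda''>0$, and for $\sigma>0$*

$$2tu\,\Lambda'(\sigma)=\tfrac12(u^2-c^2)+\tfrac12(\gamma+1)r^2+t(\gamma-t),\tag{13}$$

$$2t^2(\sigma\partial_\sigma)^2\Lambda=u^2+r^2-c^2 .\tag{14}$$

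*For $0\le x'<x''\le1$,*

$$\lim\frac1{N^2}\log\int_{Nx'}^{Nx''}F(g;\tau)\,dg=-\inf_{x'<x<x''}\Psi(x),\tag{15}$$

*where $\Psi(x)=\sigma(2x-1)-\Lambda(\sigma)$ and $\sigma$ is the unique real solution of $\Lambda'(\sigma)=2x-1$.*

The triple is of type I for $\sigma\le\sigma_1$, of type II for $\sigma_1<\sigma<\sigma_2$, and of type III for the remaining $\sigma$. For $t\le3/2$,

$$\sigma_1=\sigma_2=re^r/t,\qquad r=\sqrt{1+2t}-1 .\tag{16}$$

For $t>3/2$ we have $\sigma_1<\sigma_2$, given parametrically by

$$\sigma_1=\frac{re^\gamma}t,\qquad r=\frac\varphi{\sinh\varphi},\quad\gamma=\varphi\coth\varphi,\quad t=\gamma+\frac{r^2}2,\tag{17}$$

$$\sigma_2=\frac{\gamma e^r}t,\qquad r=\alpha\cot\alpha,\quad\gamma=\frac{2\alpha}{\sin2\alpha},\quad t=r+\frac{r^2}2+\alpha^2 .\tag{18}$$

Equation (18) covers $3/2<t<\pi^2/4$. For $t\ge\pi^2/4$ we set $\sigma_2=\infty$. These statements and those below are proved in appendices B–E.

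### 3.1. Results for the central phase

For type I we have $u=re^\gamma$. Hence $\xi=r^2$ is the root $\xi\le1$ of Lambert's equation $\xi e^{-\xi}=(t\sigma e^{-t})^2$. Integrating (13) gives, for $|\sigma|\le\sigma_1$,

$$\Lambda=\frac{\sigma^2}8+\frac1{8t^2}\Big(\xi-\frac34\xi^2+\frac16\xi^3\Big)=\frac{\sigma^2}8+\frac1{8t^2}\sum_{d\ge1}\frac{d^{d-3}}{d!}(t\sigma e^{-t})^{2d}.\tag{19}$$

Consequently

$$\Psi(x)=\frac{8(x-\frac12)^2}{1+e^{-2t}}-\frac{8t^2}{\cosh^4t}\,(x-\tfrac12)^4+O\big((x-\tfrac12)^6\big).\tag{20}$$

The first term is the Gaussian of [3]. The second is non-zero for all $0<t<\infty$, so there is no Gaussian window.

### 3.2. Results for the intermediate phase

This phase exists only for $t>3/2$. Its three parameters are fixed by the two elliptic conditions (11) together with

$$\log(t\sigma)=\frac1\pi\int_a^b\log\big(y+\sqrt{y^2-c^2}\big)\frac{Q(y)\,dy}{\sqrt{|\Pi(y)|}} .\tag{21}$$

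For $t\ge\pi^2/4$ it extends to the ends of the range of $g$.

### 3.3. Results for the outer phase

This phase exists only for $t<\pi^2/4$, and is elementary:

$$\gamma=\frac tr-1+\frac r2,\qquad \sigma=\frac{\gamma e^r}t,\qquad \Lambda'=\frac{\gamma^2(e^{2r}-1+2r)+4\gamma r-2t^2}{4t\gamma e^r}.\tag{22}$$

As $t\to0$ at fixed $\sigma>1$ it gives $\Lambda'=1-1/(2\sigma)$, which is the tail of (1) for $\beta=1$.

### 3.4. Phase transitions

The function $\Psi$ is real analytic on $(0,1)$ except at the points $x=\frac12[1\pm\Lambda'(\sigma_i)]$ with $\sigma_i<\infty$. For $t\ne3/2$ the third derivative has a finite non-zero jump at each of them. As $\sigma$ increases, the jump of $2t^2\sigma^3\Lambda'''$ is

$$-\frac{2r^2}{1-r}\ \ (\mathrm I\to\mathrm{III}),\qquad-\frac{4\gamma^3}{\gamma-r^2}\ \ (\mathrm I\to\mathrm{II}),\qquad-\frac{4r^2}{c+1-r}\ \ (\mathrm{II}\to\mathrm{III}).\tag{23}$$

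At $t=3/2$ the three phases meet. The singular points are then $x_*=\frac12\pm\frac1{12}(e+\frac1{2e})$, and on both sides of each

$$\Psi''(x)-\Psi''(x_*)\sim C|x-x_*|^{1/2},\qquad C>0.\tag{24}$$

The resulting picture is as follows.

| Crossover parameter | Phases as $g/N$ goes from 0 to 1 | Singular points |
|---|---|---|
| $0<t\le3/2$ | III, I, III | 2 |
| $3/2<t<\pi^2/4$ | III, II, I, II, III | 4 |
| $t\ge\pi^2/4$ | II, I, II | 2 |

## 4. Conclusion

We have determined the large deviations of the conductance in both Brownian motion crossovers for leads differing by a fixed number of channels. The rate functions at the two ends of the crossover are proportional, yet the passage between them is not a rescaling. The centre becomes non-Gaussian, each transition splits in two at $N_S\tau=3/2$, and the outer transitions leave through $g=0$ and $g=N$ at $N_S\tau=\pi^2/4$.

We have not treated limiting ratios $N_1/N_2\ne1$, subleading factors, or the Hamiltonian model of the crossover, which is a different ensemble.

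## Appendix A. Proofs of (6) and (7)

The identity $\cos\theta_j-\cos\theta_k=2\sin\frac{\theta_j+\theta_k}2\sin\frac{\theta_k-\theta_j}2$ shows that $\log\Delta_N(\cos\theta)^2$, $\log W$ and $\log W_0$ are concave on the ordered region. Both diffusions have unique strong solutions from every point of its closure [15].

Drive a solution $\theta$ of (2) and a solution $\theta'$ of the second diffusion with the same noise. By concavity, the Vandermonde terms contribute non-positively to $d|\theta-\theta'|^2/d\tau$. The one-body terms contribute at most $CN$. Indeed $(\theta_j-\theta_j')\cot(\theta_j/2)\le2$ and $(\theta'_j-\theta_j)\tan(\theta_j/2)\le2$, and likewise with $\theta,\theta'$ exchanged. Since $N\tau$ is bounded,

$$|X(\tau)-X'(\tau)|\le\sqrt N\,|\theta(0)-\theta'(0)|+O(\sqrt N).$$

For two copies of the second diffusion the error term is absent.

Put $G_N(\theta)=N^{-2}\log\mathbb E^0_\theta e^{sX(\tau)}$. The same quantity for (2) differs from it by $O(N^{-1/2})$, uniformly in $\theta$. Also, $G_N$ is a bounded, $|\sigma|$-Lipschitz function of the empirical measure in the quadratic Wasserstein distance. Extend it, with the same constant, to all probability measures on $[0,\pi]$. By the Arzelà–Ascoli theorem, every subsequence has a further one along which $G_N$ converges uniformly to a continuous $G$.

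We use the following standard result [16]. For $m$ points with density proportional to $|\Delta_m|^\beta\prod T_j^{\alpha_1}(1-T_j)^{\alpha_2}$, with $\alpha_1,\alpha_2>-1$ fixed, the empirical measure obeys a large deviation principle with speed $m^2$ and rate $\beta\Sigma/2$. Here $\Sigma$ is the logarithmic energy minus its minimum.

At speed $N^2$ the rate is therefore $\Sigma/2$ for both initial conditions, and $\Sigma$ for $W_0$. By Varadhan's lemma [17], the limits along the subsequence are $\max(G-\Sigma/2)$ for (4) and $\max(2G-\Sigma)$ for $N^{-2}\log Z_N$. This proves (6).

For (7), note that $\sin j\theta/\sin\theta$ is a polynomial in $\cos\theta$ with leading term $(2\cos\theta)^{j-1}$. Also $\frac2\pi\int_0^\pi e^{s\cos\theta}\sin l\theta\sin\theta\,d\theta=2lI_l(s)/s$. Column operations give

$$A_l=(2/s)^{N(N+1)/2}\prod_i l_i\;\det[(s\partial_s)^{j-1}I_{l_i}(s)] .$$

Put $E=l^2$ and $m(E)=sI_l'(s)/I_l(s)$. By Bessel's equation $(s\partial_s)^2I_l=(E+s^2)I_l$, the last determinant is $\prod I_{l_i}(s)$ times the determinant with columns $1,m,E,Em,E^2,\dots$ evaluated at $E_i=l_i^2$.

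For $\operatorname{Re}l>0$, integration by parts gives

$$sI_l'(s)\overline{I_l(s)}=\int_0^s\big(|yI_l'(y)|^2+(E+y^2)|I_l(y)|^2\big)\frac{dy}y .$$

Thus $m$ is analytic off $(-\infty,0]$ and maps the upper half-plane to itself. It grows like $\sqrt E$. The Wronskian of $I_{\pm i\kappa}$ gives $\operatorname{Im}m(-\kappa^2+i0)=\sinh(\pi\kappa)/(\pi|I_{i\kappa}(s)|^2)$. Hence

$$m(E)=\text{const}-\int_0^\infty\Big(\frac1{E+\kappa^2}-\frac1{1+\kappa^2}\Big)\rho(\kappa)\,d\kappa .$$

Truncate this integral. Constants added to $m$ drop out of the determinant, and $E^j/(E+\kappa^2)$ may be replaced by $(-\kappa^2)^j/(E+\kappa^2)$. Andréief's identity and the Cauchy–Vandermonde determinant now give (7) with a truncated integral. Monotone convergence removes the truncation.

## Appendix B. The equilibrium measures

Fix an admissible triple, and put $d\omega=Q(y)\,dy/(\pi\sqrt{|\Pi(y)|})$ on $(a,b)$. We first check the following properties:

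- $\omega$ is positive, with mass $|\omega|\le1$, and $|\omega|=1$ for types I and II.
- $\operatorname{Re}\Omega=0$ on $[a,b]$, and also on $[-c,c]$ if $c>0$.
- $\operatorname{Re}\Omega\ge0$ on $[c,a]$ and on $[b,\infty)$.

For type I, $Q=z(z-\gamma+1)$ and $\Omega=\sqrt{(z-\gamma)^2-r^2}+\operatorname{arcosh}\frac{z-\gamma}r$, so $u=re^\gamma$. Positivity of $\omega$ follows from $r\le1$. On $(0,a)$ the derivative of $\operatorname{Re}\Omega$ can only change sign from $+$ to $-$, and $\operatorname{Re}\Omega(0)=\varphi-r\sinh\varphi\ge0$.

For type II, (11) forces $Q$ to have zeros $q_1\in(-c,c)$ and $q_2\in(c,a)$. The signs follow. The mass follows from (11) and $\Omega'=1+1/z+O(z^{-2})$.

For type III, $Q=(z-c)(z-r+1)$ and $\Omega=\sqrt{(z-r)^2-\gamma^2}+\operatorname{arcosh}\frac{z-r}\gamma$, so $u=\gamma e^r$. Here $r<1$, and $|\omega|=1+(\gamma\sin2\alpha-2\alpha)/\pi$. The inequality in (12) is precisely $|\omega|\le1$.

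**A representation of $\Omega$.** Put $p=\sqrt{z^2-c^2}$ and $w=z+p$, and write $p_y,w_y$ for their values at $z=y$. Then

$$\Omega=p+\log\frac wu+\int\log\frac{w-w_y}{w-c^2/w_y}\,d\omega(y).\tag{B.1}$$

Indeed, the difference of the real parts of the two sides is bounded and harmonic off $[-c,c]$, constant on that segment, and zero at infinity. For $c>0$ the vanishing of the constant gives

$$\log(u/c)=\int\log(w_y/c)\,d\omega .\tag{B.2}$$

This proves (21), and shows that $u>c$.

Elementary integration gives $\int p_y\,d\omega=t$ and $\int yp_y\,d\omega=\gamma t+\frac12(\gamma+1)r^2$. Expanding (B.1), we obtain

$$\Omega=p+\log\frac{2p}u-\frac tp-\frac K{2p^2}+O(p^{-3}),\qquad K=\gamma t+\tfrac12(\gamma+1)r^2-\tfrac12c^2 .\tag{B.3}$$

**The first measure.** Let $\mu$ have density $\omega\{y:p_y>q\}$ at $q>0$. Its mass is $t$ and its density is at most 1. The density equals 1 on $(0,p_a)$ and vanishes beyond $p_b$. For $\operatorname{Re}p>0$ put

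$$M(p)=\int\frac{2p\,d\mu(q)}{p^2-q^2}=\int\log\frac{p+p_y}{p-p_y}\,d\omega,\qquad Y(p)=\log\frac wu+\int\log\frac{w+w_y}{w+c^2/w_y}\,d\omega .$$

Since $(w\mp w_y)(w\pm c^2/w_y)=2w(p\mp p_y)$, equation (B.1) reads $\Omega=p-M+Y$.

**The second measure.** The function $V=Y-\operatorname{arsinh}(p/u)$ is analytic for $\operatorname{Re}p>0$ and continuous up to the boundary. By (B.3),

$$V=\frac tp-\frac{K+u^2/2}{2p^2}+O(p^{-3}).\tag{B.4}$$

Let $\nu$ have density $\pi^{-1}\operatorname{Re}V(ik)$ at $k>0$. This density is bounded and $O(k^{-2})$. The Schwarz integral formula gives $V=\int2p\,(p^2+k^2)^{-1}d\nu(k)$, so $\nu$ has mass $t/2$. We must show that $\nu\ge0$.

For $k<c$ we have $\operatorname{Re}Y=\operatorname{Re}\Omega=0$ and $k<u$, so the density vanishes. For $k>c$ write $w=iv$, where $v>c$ and $2k=v+c^2/v$. Then

$$2\operatorname{Re}Y=2\log\frac vu+\int\log\frac{v^2+w_y^2}{v^2+c^4/w_y^2}\,d\omega .$$

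If $c>0$, the integrand vanishes at $w_y=c$. It is convex in $\log w_y$ for $w_y\ge c$, its second derivative being $\operatorname{sech}^2\log(w_y/v)-\operatorname{sech}^2\log(vw_y/c^2)\ge0$. Add to $\omega$ an atom of mass $1-|\omega|$ at $w_y=c$, and apply Jensen's inequality with (B.2).

If $c=0$, the integrand is convex and increasing in $\log w_y$, and $\int\log(w_y/u)\,d\omega=\operatorname{Re}\Omega(0)\ge0$. In both cases

$$e^{2\operatorname{Re}Y}\ge H^2:=\frac{v^2(v^2+u^2)}{v^2u^2+c^4}>1 .$$

As $u>c$, the quantity $v^4+2v^2u^2+c^4$ exceeds both $(v^2+c^2)^2$ and $(v^2+u^2)(v^2+c^4/u^2)$. Therefore

$$u^2(H+H^{-1})^2=\frac{(v^4+2v^2u^2+c^4)^2}{v^2(v^2+u^2)(v^2+c^4/u^2)}\ge4k^2 .$$

Thus $\operatorname{Re}Y\ge\operatorname{arcosh}\max(k/u,1)=\operatorname{Re}\operatorname{arsinh}(ik/u)$, strictly for $c<k<u$. So $\nu\ge0$, and its support begins at $c$.

**Variational conditions.** Define

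$$\eta(p)=\sqrt{p^2+u^2}-p\operatorname{arsinh}(p/u),\qquad\chi(k)=\max_{0\le\vartheta\le\pi/2}(u\sin\vartheta-k\vartheta).$$

Place the charges of $\mu$ at $E=p^2$ and those of $\nu$ at $E=-k^2$. With $\mathcal I$ the mutual energy for the kernel $-\log|E-E'|$, put

$$\mathcal E(\mu,\nu)=\tfrac12\mathcal I(\mu,\mu)-\mathcal I(\mu,\nu)+\mathcal I(\nu,\nu)+\int(\tfrac12p^2-\eta)\,d\mu+2\int\chi\,d\nu .$$

Its first variations are the continuous functions

$$U_1(p)=-\int\log|p^2-q^2|\,d\mu(q)+\int\log(p^2+k^2)\,d\nu(k)+\tfrac12p^2-\eta(p),$$

$$U_2(k)=\int\log(k^2+q^2)\,d\mu(q)-2\int\log|k^2-k'^2|\,d\nu(k')+2\chi(k).$$

We have $U_1'=\operatorname{Re}\Omega$. Hence, for a constant $\ell$,

$$U_1\le\ell\ \text{ on }(0,p_a),\qquad U_1=\ell\ \text{ on }[p_a,p_b],\qquad U_1\ge\ell\ \text{ on }(p_b,\infty).\tag{B.5}$$

Next, $\chi'(k)=\operatorname{Im}\operatorname{arsinh}(ik/u)-\pi/2$. At $p=ik$ this gives

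$$U_2'(k)=\operatorname{Im}(2Y-M)-\pi=2\arg w-\pi+\int\arg\frac{w^2-w_y^2}{w^2-c^4/w_y^2}\,d\omega .$$

For $k>c$ this vanishes. For $k<c$ write $w=ice^{-i\psi/2}$ with $0<\psi<\pi$, and put $\lambda=c^2/w_y^2<1$. The integrand is $2\arctan(\frac{1-\lambda}{1+\lambda}\tan\frac\psi2)\le\psi$, so $U_2'\le-\psi+|\omega|\psi\le0$. Thus

$$U_2\ \text{is constant on }[c,\infty)\text{ and is not smaller on }(0,c).\tag{B.6}$$

The quadratic part of $\mathcal E$ is $\frac14\mathcal I(\mu,\mu)+\mathcal I(\nu-\frac12\mu,\nu-\frac12\mu)$, which is strictly convex at fixed masses. By (B.5) and (B.6), $(\mu,\nu)$ is the unique minimizer among pairs with these masses and with the density of $\mu$ at most 1. The minimizer determines $p_a,p_b$ and $c$. So there is at most one admissible triple for given $(t,u)$.

## Appendix C. Asymptotics of (5)

Suppose that an admissible triple with $u=t\sigma$ exists. We prove that the limit (6) exists and that

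$$t^2\Lambda(\sigma)=\tfrac12t^2\log(2/u)+\tfrac16t^3-\mathcal E(\mu,\nu).\tag{C.1}$$

Put $\hbar=t/N$, $p_i=\hbar l_i$ and $k_j=\hbar\kappa_j$, so that $s=u/\hbar$ and $2\tau/\hbar\to1$. The generating function of the $I_l$ gives $I_l(s)\le e^{\eta(\hbar l)/\hbar}$. Equality holds up to a factor $e^{o(N)}$, uniformly for bounded $\hbar l$ [18, §10.41]. We also use [18, §10.32]

$$|I_{i\kappa}(s)|^2=\frac2\pi\int_0^{\pi/2}I_0(2s\cos\vartheta)\cosh(2\kappa\vartheta)\,d\vartheta,\qquad I_0(y)\asymp \frac{e^y}{\sqrt{1+y}}.$$

Bound the integral above by the maximum of its exponential factor. Bound it below by keeping an interval of length of order $1/(s+\kappa)$ at that maximum. This gives

$$C^{-1}\min(k,1)^2\le\rho(k/\hbar)\,e^{2\chi(k)/\hbar}\le CN^3(1+k^2).\tag{C.2}$$

The powers of $\hbar$ in (7) cancel up to $e^{O(N\log N)}$. The factors $(2/u)^{N^2/2}$ and $e^{\tau\sum i^2}$ account for the first two terms of (C.1).

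**Lower bound.** Define $p_i^*\le p_b$ by $\mu[0,p_i^*]=i\hbar$, and keep only the term $l_i=\lceil p_i^*/\hbar\rceil$ of (5). These integers are distinct because $\mu$ has density at most 1. The bound $|p_i^2-p_j^2|\ge\hbar^2(i-j)^2$ gives uniform integrability, so $\hbar^2\log|\Delta_N(p^2)|\to-\frac12\mathcal I(\mu,\mu)$.

Apply Jensen's inequality to the integral in (7), with the $k_j$ independent and distributed as $2\nu/t$. This law has a bounded density and a finite logarithmic moment. With (C.2), we obtain the lower bound in (C.1).

**Upper bound.** We have $\sum_lA_l^2\le e^{2sN}$ and $Z_N\ge e^{-2sN}$. So the terms of (5) with $\sum l_i^2>LN^3$ are negligible when the constant $L$ is large. There remain $e^{O(N\log N)}$ terms, in all of which $\hbar^2\le p_i^2\le CN$. It suffices to bound these uniformly.

Compactify the $E$ axis to a circle with the chordal distance $d(E,E')=|E-E'|/\sqrt{(1+E^2)(1+E'^2)}$. In $\mathcal E$, replacing $|E-E'|$ by $d$ is exactly compensated by adding $-\frac t4\log(1+p^4)$ to the field acting on $\mu$. Let $\mathcal E_\epsilon$ be the resulting functional with kernel $-\frac12\log(d^2+\epsilon^2)$, where $\epsilon=N^{-3}$. This kernel is positive semidefinite on measures of zero mass, since up to a constant it is a positive mixture of Gaussian kernels.

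Regularization increases the repulsive factors in (7), and the diagonal terms cost $e^{O(N\log N)}$. It changes the product of the attractive factors by a bounded factor, because $d(p_i^2,-k^2)\ge C^{-1}N^{-2}$. Put $\mu_N=\hbar\sum\delta_{p_i}$ and $\nu_N=\frac t{2n}\sum\delta_{k_j}$. Apart from the two factors already accounted for, (C.2) bounds the integrand of $|A_l|e^{-\tau\sum l_i^2}$ by

$$\exp\big[-\hbar^{-2}\mathcal E_\epsilon(\mu_N,\nu_N)+o(N^2)\big]\prod_j\frac{1+k_j^2}{1+k_j^4}.$$

The last product is integrable.

The potentials of $\mu$ and $\nu$ are continuous on the circle. By Dini's theorem their regularizations converge uniformly. Convexity of $\mathcal E_\epsilon$ therefore gives, uniformly,

$$\mathcal E_\epsilon(\mu_N,\nu_N)\ge\mathcal E(\mu,\nu)+\int U_1\,d(\mu_N-\mu)+\int U_2\,d(\nu_N-\nu)-o(1).$$

The second integral is non-negative by (B.6). The $p_i$ are distinct points of $\hbar\mathbb N$, so (B.5) gives

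$$\int(U_1-\ell)\,d\mu_N\ge\hbar\sum_{\hbar l\le p_a}(U_1(\hbar l)-\ell)\longrightarrow\int(U_1-\ell)\,d\mu .$$

The first integral is therefore at least $-o(1)$, and (C.1) follows.

## Appendix D. Proofs of (16)–(18) and existence of the triple

**Type I.** At fixed $t$, as $r$ increases from 0 to $\sqrt{1+2t}-1$, $\varphi$ decreases from $\infty$ to 0. The inequality in (10) is equivalent to

$$t\le t_1(\varphi):=\varphi\coth\varphi+\frac{\varphi^2}{2\sinh^2\varphi}.$$

Since $t_1'=(1-\varphi^2/\sinh^2\varphi)\coth\varphi>0$, $t_1$ increases from $3/2$ to $\infty$. Also $u=re^{t-r^2/2}$ increases with $r\le1$. So type I covers exactly $0<\sigma\le\sigma_1$.

**Type III.** At fixed $t=r+r^2(\sec^2\alpha-\frac12)$, $r$ decreases from $\sqrt{1+2t}-1$ to 0 as $\alpha$ increases. The inequality in (12) is equivalent to

$$t\le t_2(\alpha):=r_0+\tfrac12r_0^2+\alpha^2,\qquad r_0=\alpha\cot\alpha .$$

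Since $\alpha t_2'=(1-r_0)(r_0+r_0^2+\alpha^2)>0$, $t_2$ increases from $3/2$ to $\pi^2/4$. Also $du/dr=e^r(r-1)(t/r^2+\frac12)<0$, and $u\to\infty$ as $r\to0$. So type III covers $\sigma>\sigma_1$ for $t\le3/2$, covers $\sigma\ge\sigma_2$ for $3/2<t<\pi^2/4$, and is absent otherwise.

By uniqueness, $\sigma_1<\sigma_2$ for $t>3/2$. The remaining region $\mathcal R=\{t>3/2,\ \sigma_1<\sigma<\sigma_2\}$ is open and connected. We show that type II fills it.

**The type II family.** Given $0<c<a<b$, exactly one monic quadratic satisfies (11), because a non-zero linear function cannot vanish in both intervals. For this quadratic, the coefficient of $1/z$ in $Q/\sqrt\Pi$ is $|\omega|>0$. A unique dilation of $(c,a,b)$ makes it 1. Then $Q$ has the form (8) with $t=Q(\gamma)+r^2/2>0$. The type II data thus form an analytic surface with coordinates $c/b$ and $a/b$. By uniqueness, its image in the $(t,\sigma)$ plane lies in $\mathcal R$.

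The first condition in (11) says that $q_1$ is the mean of $y\in(-c,c)$ for the weight $\varrho(y)/\sqrt{c^2-y^2}$, where $\varrho=(q_2-y)/\sqrt{(a-y)(b-y)}$. As $\varrho$ is decreasing, $q_1<0$. Hence $Q(0),Q(a),Q(b)$ are all non-zero.

**The image is open.** Let a dot denote the derivative along a curve in this surface, at fixed $z$. On the upper side of the real axis, $\operatorname{Re}\Omega=0$ on the two cuts and $\operatorname{Im}\Omega\in\{0,\pi\}$ elsewhere. So $\sqrt\Pi\,\dot\Omega$ is real there, and it tends to $-Q(e)\dot e$ at each branch point $e$. By reflection it is a quadratic polynomial.

The derivative of $\Omega$ at fixed $p$ is $D=\dot\Omega+\Omega'c\dot c/z$. Thus $z\sqrt\Pi\,D$ is a cubic, equal to $-Q(e)(e\dot e-c\dot c)$ at $e=0,\pm c,a,b$. It vanishes at $\pm c$, and (B.3) fixes its other factor:

$$z\sqrt\Pi\,D=-(z^2-c^2)\big[(z-\gamma)\dot u/u+\dot t\,\big].\tag{D.1}$$

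Consequently

$$Q(e)\,(e\dot e-c\dot c)=(e^2-c^2)\big[(e-\gamma)\dot u/u+\dot t\,\big],\qquad e=0,a,b.\tag{D.2}$$

If $\dot t=\dot u=0$, then $\dot c=\dot a=\dot b=0$. The map to $(t,\sigma)$ is therefore a local analytic diffeomorphism, and its image is open.

**The image is closed in $\mathcal R$.** Take type II triples for which $(t,u)$ converges in $(0,\infty)^2$. They are bounded, since $c<u$, $p_a\le\int p_y\,d\omega=t$ and $r^2<2t$. Pass to a convergent subsequence. The limit has $r>0$. Otherwise $p_y\to t$ uniformly on $[a,b]$, and the right side of (B.1) at $z=b$ would tend to $-\infty$, whereas $\Omega(b)=0$. So $\Omega$ converges away from the limiting branch points, and (9) passes to the limit. There are three cases.

- If $0<c<a$, the limit is of type II.
- If $c=0$, then $Q(0)=0$, and $q_2=\gamma-1\le a$ gives $r\le1$. If also $a>0$, then $\operatorname{Re}\Omega\ge0$ on $(0,a)$ gives $\varphi\ge r\sinh\varphi$. The limit is of type I.
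- If $c=a>0$, then $Q(c)=0$, and Fatou's lemma gives $|\omega|\le1$. The limit is of type III.

Over a point of $\mathcal R$ only the first case can occur. The image is non-empty, open and closed in $\mathcal R$, and so equals $\mathcal R$. The same argument, with uniqueness, shows that the triple is continuous in $\sigma$ across the phase boundaries. It is analytic inside each phase.

## Appendix E. Proofs of (13)–(15), (23) and (24)

**First derivative.** Fix the minimizer $(\mu,\nu)$ belonging to $\sigma$, and vary $u$ on the right of (C.1). The resulting function lies below $t^2\Lambda$ and touches it at $\sigma$. As $\Lambda$ is convex, it has at $\sigma$ a subgradient $\zeta$ given by

$$t^2\sigma\zeta=-\tfrac12t^2+\int\sqrt{p^2+u^2}\,d\mu-2\int_0^u\sqrt{u^2-k^2}\,d\nu .$$

Integrate $(M-2V)\sqrt{p^2+u^2}$ around the first quadrant and take the imaginary part. The real axis gives $-\pi\int\sqrt{p^2+u^2}\,d\mu$. The large arc gives $\frac\pi2(K+u^2/2)$, by (B.4). The segment $0<k<u$ of the imaginary axis gives $2\pi\int_0^u\sqrt{u^2-k^2}\,d\nu$. The part $k>u$ gives nothing, because there $\operatorname{Im}(M-2V)=-U_2'=0$. Hence

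$$2t^2\sigma\zeta=K+\tfrac12u^2-t^2 .$$

This subgradient is continuous in $\sigma$, so it equals $\Lambda'$. This proves (13), and (19) shows that $\Lambda$ is analytic at $\sigma=0$.

**Second derivative.** At fixed $t$, comparing the $p^{-2}$ terms of $D$ in (D.1) and (B.3) gives $u\,\partial_uK=r^2-c^2$. For types I and III, this identity and (D.2) with $\dot t=0$ follow by differentiating (10) and (12), with $u=re^\gamma$ and $u=\gamma e^r$ respectively. This proves (14). Its right side is continuous, so $\Lambda$ is $C^2$.

**Strict convexity.** In the central phase $\Lambda''>0$ by (19). For $c>0$ put $h=\operatorname{Re}(\Omega-p)$. It is harmonic off $[-c,b]$, zero on $[-c,c]$ and negative on $(a,b]$. For type II, (B.1) and (B.2) give on $(c,a]$

$$h=\int\log\frac{w(w_y-w)}{ww_y-c^2}\,d\omega<0 .$$

So $h\le0$ on all of $[-c,b]$. By the minimum principle, the unbounded component of $\{h>0\}$, together with $\infty$, is simply connected. Its Green function is $h$, so $Z=e^{\Omega-p}$ maps it conformally onto $|Z|>1$.

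On this domain $J=\sqrt{(z-a)(z-b)}$ is univalent and omits an open set. From (B.3),

$$J=\frac u2Z+\text{const}+\frac{b_1}Z+\cdots,\qquad ub_1=K-t^2+c^2-r^2 .$$

The area theorem [19] gives $|b_1|<u/2$. By (13) and (14), $\Lambda''=\frac14-b_1/(2u)>0$.

**Large deviations.** Keep only the term $l_i=i$ in (5), for which $A_l=\int W_0e^{sX}d\theta$. The principle quoted in appendix A then gives $\Lambda(\sigma)/\sigma\to1$ as $\sigma\to\infty$. So $\Lambda'$ maps $\mathbb R$ onto $(-1,1)$. The limit (4) is finite and differentiable everywhere, and the Gärtner–Ellis theorem [17] gives (15). Since $\Psi''=4/\Lambda''$, the singularities of $\Psi$ are those of $\Lambda$.

**Singularities.** At fixed $t$, (D.2) gives $u\,\partial_u(r^2-c^2)=J_0+J_a+J_b$, where

$$J_0=\frac{2\gamma^3c^2}{ab\,Q(0)},\qquad J_e=\frac{r^2(e^2-c^2)}{e\,Q(e)}\quad(e=a,b).$$

The term $J_0$ is omitted for type I, and $J_a$ for type III. By (14), the jump of this sum is the jump of $2t^2\sigma^3\Lambda'''$. In each of the following cases $r<1$, and the terms not mentioned are continuous.

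- *I to III, $t<3/2$.* The term $J_a=r^2/(1-r)$ is replaced by $J_0\to-r^2/(1-r)$.
- *I to II, $t>3/2$.* Here $c\to0$ and $q_2\to\gamma-1>0$. The description of $q_1$ as a mean gives $q_1\sim\frac12c^2\varrho'(0)/\varrho(0)$. Hence $Q(0)\sim-c^2(\gamma-r^2)/(2ab)$, and $J_0$ appears with the value $-4\gamma^3/(\gamma-r^2)$.
- *II to III.* Here $a-c\to0$ and $q_1\to r-1$. The second condition in (11) gives $a-q_2\sim(a-c)/2$. So $J_a$ tends to $4r^2/(c+1-r)$ and then disappears.

This proves (23).

Finally let $t=3/2$, so that the transition is at $r=\gamma=1$, $u=e$. Put $r=1-\varepsilon$. For type I, $\log u=1-\varepsilon^2+O(\varepsilon^3)$. For type III, $\log u=1+\varepsilon^2+O(\varepsilon^3)$ and $c=O(\varepsilon)$. On both sides $r^2-c^2-1\sim-2|\log u-1|^{1/2}$. With (14) and $\Psi''=4/\Lambda''$, this proves (24).
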